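# DEPLOYMENT RISK CONTROL UNDER MANY BUDGETS: THE OPTIMAL COMPLIANCE RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployed predictor usually answers to several budgets, and an output that protects one of them spends another. The existing characterization of deployment risk control covers one budget, a binary proxy and immediate feedback. We extend it to arbitrary convex budget sets, graded proxies and feedback delay $H$. For a library of $K$ outputs there are only two cases. Either every deterministic controller can be made to overspend linearly in time, or some controller keeps the cumulative overspend at most $\rho H(K-1)$ forever, where $\rho$ is the largest one-step overspend. The bound does not depend on the number of budgets, the norm or any margin, and it is the best possible for every $K$ and $H$. The controller that attains it needs only the budget set and the proxies of the outputs it has served. Its guarantee survives arbitrary switching among feasible pipelines, and it yields structural alarms that are never false. The dichotomy also holds for infinite libraries with finitely many proxy values, and for additive libraries of exponential size the bound becomes polynomial.

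## 1 INTRODUCTION

The operator of a forecasting service or a content filter rarely has a single budget. Misses, false alarms, abstentions and spending are each capped, often separately for many groups of users. These caps conflict: widening an interval saves coverage and spends width, while abstaining saves both and spends availability. Typically no output is safe for all caps at once, and the effect of an output is learned only after a delay.

For one budget the picture is known. Adaptive conformal inference and its descendants keep the cumulative excess risk bounded on every sequence (Gibbs & Candès, 2021; Angelopoulos et al., 2023; Feldman et al., 2023). Anonymous (2027), cited below as DRC, characterizes such controllers for a binary proxy. By its Theorem A, they need one output that always covers and one that never does, and they must serve these at the two ends of an invariant interval. Its two-ledger theorem (Theorem 3.1) then holds such an interval through changes of pipeline.

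These arguments rely on the order of the real line. A scalar balance can be wrong in two directions, and two outputs repair them. With two budgets there is a continuum of directions, and an output that stops growth in one direction may move the balance sideways. The general tool for this situation, Blackwell's (1956) theorem, allows the sideways moves to accumulate to order $\sqrt T$.

**This paper.** We show that with a finite library they need not accumulate, and we determine the optimal bound. Our controller keeps individual past steps open in a book. When every output has an open entry, it cancels a mixture of entries that meets all the budgets. It serves only outputs whose observed entries have been cancelled, so the book stays small. We call this *netting*.

The contributions fall into three parts.

(i) *Characterization* (Theorem 1). We give a necessary and sufficient condition for bounded overspend, the minimax overspend up to an additive constant, and the exact worst-case value of that constant.

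(ii) *Ledgers* (Theorem 2). The bound is unaffected by switching among feasible pipelines. When netting fails, the book proves that the current pipeline is infeasible.

(iii) *Scope* (Theorems 3 and 4). Two budgets already force the order $KH$, and the dichotomy fails without a finiteness assumption. Libraries of actuator subsets admit a bound polynomial in the number of actuators.

### 1.1 Related work

Four strands bear on these results.

*Online risk control.* DRC is our starting point. Feldman et al. (2023) handle several risks when one extreme output protects all of them. El Halabi & Brandt (2026) and Wang & Simeone (2026) study delayed feedback for one budget. Gui et al. (2026) and Liu (2026) quantify the efficiency lost by enforcing coverage, a complementary question.

*Approachability.* Our feasibility condition is Blackwell's, restricted to pure actions. Its standard consequence is a Euclidean overspend of at most $2L\sqrt T$ for proxies of norm at most $L$; see Lee et al. (2026) for a recent account. For polytopes, Lee et al. (2022) obtain a logarithmic dependence on the number of facets. Perchet & Mannor (2013) distinguish $1/T$ from $1/\sqrt T$ average rates in finite games, and the link between pure actions and the fast rate is theirs. Bernstein & Shimkin (2015) work from responses to the adversary, as we do, and Mannor et al. (2014) study unknown games.

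*Energy games.* A finite library with integer proxies and a point target is a special multi-dimensional bounding game. For such games on $V$ vertices, with $d$ coordinates and weights at most $W$, Jurdziński et al. (2015, Lemma 3.1) prove the bound $(4VW)^{2(d+2)^3}$. They allow general graphs. On the graphs that describe libraries, where $V=K+1$, we obtain $(K-1)W$. In view of these two strands, we claim no novelty for boundedness alone in finite games with polyhedral targets. What is new is the optimal constant and its validity for arbitrary outcomes, convex targets, norms and delays, without knowledge of the game.

*Vector balancing.* Moving along a linear dependence until a coefficient reaches its limit is a classical device (Bárány & Grinberg, 1981), and our netting step is of this type. Keeping one account per output resembles deficit round robin (Shreedhar & Varghese, 1996). Bárány (1979) and Czerwiński et al. (2026) bound balancing games over a fixed vector set. Gupta & Ramdas (2022) prove a bound linear in the grid size for one calibration game. A factor $H$ can be obtained by interleaving (Weinberger & Ordentlich, 2002); we show that all of it is necessary.

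## 2 THE MULTI-BUDGET INTERVENTION PROCESS

We first fix the accounting and then give the rules of the controller.

### 2.1 Protocol

Let $\mathcal A$ be a nonempty library of outputs, $\mathcal Y$ a nonempty set of outcomes, and $X$ a real normed space. The *proxy* is a map $\ell:\mathcal A\times\mathcal Y\to X$. The *budget set* $S\subseteq X$ is nonempty, closed and convex. We assume
$$\rho:=\sup_{a,y}\operatorname{dist}(\ell(a,y),S)<\infty .$$
At step $t$ the controller serves $a_t$, the outcome is $y_t$, and $\ell_t=\ell(a_t,y_t)$ is booked once.

Step $s$ is *matured* at step $t$ if $s\le t-H$, where $H\ge1$ is an integer. Thus $H=1$ is immediate feedback. A *policy* chooses $a_t$ from the matured outcomes, and is deterministic unless stated otherwise. Its *overdraft* is
$$D_T=\operatorname{dist}\Big(\sum_{t\le T}\ell_t,\;TS\Big),\qquad D_T=0\ \text{ for } T\le0 .$$
It is *compliant at radius $C$* if $D_T\le C$ for every outcome sequence and every $T$.

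For example, take $\ell\in[0,1]^d$ with the maximum norm and levels $\alpha\in(0,1)^d$, and put $b_T=\sum_{t\le T}(\ell_t-\alpha)$. Two-sided budgets $S=\{\alpha\}$ give $D_T=\max_j|b_{T,j}|$. One-sided budgets $S=\{x\le\alpha\}$ give $D_T=\max_j(b_{T,j})_+$. In both cases $\rho\le1$.

Convexity of the distance to $S$ gives, for $\lambda_i\ge0$,
$$\operatorname{dist}\Big(\sum_i\lambda_iz_i,\ \big(\textstyle\sum_i\lambda_i\big)S\Big)\le\sum_i\lambda_i\operatorname{dist}(z_i,S).\tag{1}$$
Hence overdraft is subadditive over consecutive blocks of steps, and a block of $k$ steps has overdraft at most $\rho k$.

**Definition (Guards, selections, size).** For a continuous linear functional $w$, let $h(w)=\sup_{x\in S}\langle w,x\rangle$.

- An output $a$ *guards* $w$ if $\langle w,\ell(a,y)\rangle\le h(w)$ for all $y$.
- A *selection* is a map $f:\mathcal A\to\mathcal Y$. Its hull is $Q_f=\operatorname{conv}\{\ell(a,f(a)):a\in\mathcal A\}$.
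- The library is *feasible* if every $Q_f$ meets $S$. Its *deficit* is $\nu=\sup_f\operatorname{dist}(Q_f,S)\le\rho$.
- Its *size* $n$ is the smaller of the number of outputs and the number of distinct values of $\ell$.

### 2.2 Netting rules

Each served step $s$ becomes an *entry* with a residual $r_s$, initially 1. The entry is *open* while $r_s>0$. Entries are tagged in one of two ways.

- *Output tags.* Entry $s$ has tag $a_s$. If open and matured, it *blocks* the output $a_s$.
- *Value tags.* Entry $s$ has tag $\ell_s$. If open and matured, it blocks every $a$ with $\ell_s\in\ell(a,\mathcal Y)$.

One of the two schemes uses $n$ tags. At each step the controller applies two rules.

**(N1) Net.** While every output is blocked, choose a probability vector $p$ on the open matured entries that minimizes $\operatorname{dist}(\sum_sp_s\ell_s,S)$. Put $\lambda=\min_{s:p_s>0}r_s/p_s$ and replace each $r_s$ by $r_s-\lambda p_s$.

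**(N2) Serve** any unblocked output.

Each netting closes an entry, so (N1) terminates and runs at most $T$ times in $T$ steps. For polyhedral budgets in the maximum norm, each netting is a linear program. With output tags the controller uses only $S$ and the matured values $\ell_s$. It does not need the map $\ell$ or the deficit.

## 3 THE CHARACTERIZATION AND ITS LEDGERS

We determine which libraries can comply and at what radius, and then let the pipeline change.

### 3.1 Which libraries can comply

**Theorem 1 (Multi-budget characterization).** *Let the library have finite size $n$.*

**(I) Dichotomy.** *The following are equivalent:*

1. *some policy is compliant at a finite radius;*
2. *some policy has $\liminf_TD_T/T=0$ on every outcome sequence;*
3. *every continuous linear functional has a guard;*
4. *the library is feasible;*
5. *netting with $n$ tags is compliant at radius $\rho H(n-1)$.*

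*Whether or not these hold, for every $T$,*
$$\nu T\ \le\ \inf_\pi\sup_{y_1,\dots,y_T}D_T\ \le\ \nu T+(\rho-\nu)H(n-1),\tag{2}$$
*and netting achieves the upper bound for all $T$ at once.*

**(II) Boundary layer.** *Suppose the library is feasible. Let any rule propose outputs from a possibly larger library, and take $\rho$ over that library. For every $R\ge0$, some policy serves the proposal whenever $D_{t-H}\le R$ and is compliant at radius $R+\rho Hn$.*

**(III) Optimality.** *Let $K\ge2$, $H\ge1$ and $\varepsilon\in(0,1)$. There is a feasible library of $K$ outputs, with $K$ one-sided budgets and proxies in $[0,1]^K$, on which every compliance radius is at least*
$$(1-\varepsilon)\,\rho H(K-1).$$
*There is also a proposal rule, using one further output and the same $\rho$, for which every policy deferring to it as in (II) has radius at least $(1-\varepsilon)(R+\rho HK)$, for all $R\in\{0,\rho,2\rho,\dots\}$.*

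Part (I) says that a finite library which can meet its budgets in the limit can meet them within $\rho H(n-1)/T$ at every time. Part (II) allows any existing controller to keep running, with netting taking over only in a layer of fixed thickness. Part (III) says that neither constant can be lowered.

*Proof sketch.* Against a fixed selection the average proxy never leaves its hull, which gives the lower bound in (2). For the upper bound, the entries that block the library form a selection, so some mixture of them lies within $\nu$ of $S$. A tag receives a new entry only after its matured entries have been closed, so it has at most $H$ open entries. A final netting empties one tag.

For (III), the adversary makes output 1 the only one that spares budget 1. A compliant policy must eventually serve it at every step, and the delay then lets the adversary charge $H$ of these steps to budget $K$. The same is done with outputs $2,\dots,K-1$. Geometric exchange rates between the budgets keep the library feasible while preventing repayment. Appendices A and B give the full proofs.

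For finite libraries, the impossibility statements also cover randomized policies that comply almost surely on each sequence. The adversaries use finitely many outcomes, hence countably many prefixes, so one can fix the policy's coins.

### 3.2 Two deterministic ledgers

A structural intervention changes which outputs are available. We call the available sub-library a *menu*, and apply (N1) and (N2) to its outputs.

Netting can also decide when to intervene. Suppose there are $G$ pipelines, each with a menu of at most $K$ outputs. Time is divided into unknown consecutive *regimes*, each with its own unknown set of possible outcomes. A pipeline is *feasible in a regime* if its menu is feasible for that outcome set.

The *alarm controller* nets with output tags on its current pipeline. If every output is blocked and the hull of the open matured entries misses $S$, it raises an alarm. It then moves to the next pipeline in cyclic order and starts an empty book. Alarms divide time into *segments*.

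**Theorem 2 (Two ledgers for many budgets).** *The following hold on every trajectory and for every $T$.*

**(a) Risk ledger.** *Let an arbitrary history-dependent mechanism choose, before each step, a feasible menu from a library of size $n$. Netting with a single book and $n$ tags has $D_T\le\rho H(n-1)$.*

**(b) Intervention ledger.** *Every alarm exhibits a selection for the current menu, made of outcomes from the segment just ended, whose hull misses $S$. In particular, no alarm ends a segment that lies within a regime where its pipeline is feasible.*

**(c) Coupling.** *Suppose every regime has a feasible pipeline. Let $M_T$ count the regime changes and $N_T$ the alarms in the first $T$ steps. The alarm controller satisfies*
$$N_T\le G(M_T+1)-1,\qquad D_T\le\rho HK(N_T+1).$$

In (a), the menus may be chosen by DRC's e-process gates. Their false-firing guarantee is unaffected, since its proof concerns only the gates.

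Part (b) tests a different null. DRC asks whether another pipeline has smaller conditional loss, whereas we ask whether the current one can hold the budgets. For this null the false-alarm probability is zero, and no window or minimum effect size is needed. The proof is in Appendix C.

### 3.3 Special cases

*One binary budget.* With $S=\{\alpha\}$ and $\ell\in\{0,1\}$, every library has size at most 2. The guards of $w=1$ and $w=-1$ are the always-covering and never-covering outputs. Theorem 1 thus recovers their necessity and the free interior from DRC's Theorem A, and gives the radius $H\max(\alpha,1-\alpha)$ under delay.

DRC's forced boundary outputs are the case $w=\pm1$ of a one-step inequality. If a policy is compliant at radius $C$, $\|w\|=1$ and $h(w)<\infty$, then after every reachable history
$$\sup_y\langle w,\ell(a_t,y)\rangle-h(w)\ \le\ C-\sum_{s<t}\big(\langle w,\ell_s\rangle-h(w)\big).$$
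Indeed, any $y$ may come next, and $\langle w,\sum_{s\le t}\ell_s\rangle-th(w)\le D_t$. The e-process formulation also carries over, because $D_t\le C$ means $e^{\eta(D_t-C)}\le1$ on every path for $\eta>0$.

*One graded budget.* The two extreme thresholds in DRC's boundary feasibility assumption guard $\pm1$. They form a feasible library of size at most 2, so the radius is at most $\rho H$.

*Conflicting budgets.* Budgets cannot be checked separately. A filter that blocks or passes each item can hold a false-block budget $\alpha_1$ by always passing, and a false-pass budget $\alpha_2$ by always blocking. The selection that makes both outputs wrong has hull $\operatorname{conv}\{(1,0),(0,1)\}$. The pair is therefore feasible only if $\alpha_1+\alpha_2\ge1$.

### 3.4 Failure boundaries

The library in Theorem 1(III) has $K$ budgets, with levels close to 1. The order $KH$ needs neither feature.

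**Theorem 3 (Two budgets and infinite libraries).** *Fix $\alpha\in(0,1)$ and put $\sigma=\min(\alpha,1-\alpha)$. In (a) and (b), the proxies lie in $[0,1]^2$, both levels equal $\alpha$, and the budgets may be one-sided or two-sided.*

**(a)** *For every $K\ge10$ there are a feasible library of $K$ outputs, a time $T$ and a law on outcome sequences such that every randomized policy has*
$$\mathbb E D_T\ge\frac{\sigma H}{16}\Big\lfloor\frac{K-2}{8}\Big\rfloor .$$

**(b)** *There are a library of infinite size in which every functional has a guard, and a law on outcome sequences, such that every randomized policy has $\mathbb ED_T\ge\sigma\sqrt{HT}/8$ whenever $H$ divides $T$.*

**(c)** *There is a feasible library with $d$ binary proxies and two-sided budgets at level $1/2$ on which every compliance radius is at least $2^{d-3}$.*

So the worst-case radius is $O(H)$ for one budget and already $\Theta(KH)$ for two. For $d$ binary proxies, Theorem 1 gives radius $\rho H(2^d-1)$ with any feasible library, and (c) shows that the order $2^d$ is necessary. Part (c) is an instance of the balancing game of Bárány (1979), included for completeness. The proofs are in Appendix D.

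## 4 LIBRARIES OF ACTUATOR SUBSETS

A deployment across many sites may choose which sites to repair, subject to a capacity limit. Its library is exponentially large, but its proxies add across sites.

Let $\mathcal A$ be a family of subsets of $\{1,\dots,J\}$ whose union is the whole set. Let $\mathcal Y=\prod_i\mathcal Y_i$ and
$$\ell(a,y)=\sum_{i\in a}\ell^i(y_i),\qquad\beta_i=\sup_{y_i}\|\ell^i(y_i)\|,\qquad B=\max_a\sum_{i\in a}\beta_i<\infty .$$

**Theorem 4 (Polynomial radius).** *Some policy is compliant if and only if, for every $y\in\mathcal Y$, some probability vector $p$ on $\mathcal A$ satisfies $\sum_ap_a\ell(a,y)\in S$. In that case some policy is compliant at radius $2BJ(J+H)$. It observes only the matured terms $\ell^i(y_{t,i})$ with $i\in a_t$.*

The controller keeps one book per actuator. Each netting creates a fractional obligation to serve certain outputs. Carathéodory's theorem concentrates this obligation on $J+1$ outputs, one of which can then be served in full (Appendix E).

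Theorem 3(a), read with singleton outputs and centered proxies, gives a lower bound of order $BJH$. Theorem 4 therefore has the optimal order when $H\ge J$.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** (i) As in DRC, only the booked proxy is controlled. (ii) The radius is optimal over the class of libraries, and a particular library may allow less. At a fixed level $\alpha$ we determine only its order. (iii) Netting does not seek informative outputs unless informativeness is one of the budgets. Theorem 1(II) is the way to combine it with a controller that does. (iv) Changing output within a menu is assumed not to be charged. (v) Theorem 2(c) does not settle DRC's general-library question for gates on conditional loss. (vi) Theorem 4 leaves a factor $J$ open when $H=1$. (vii) We report no experiments.

**Conclusion.** Bounded overspend on every trajectory does not require a single budget or a universally safe output. For a library of $K$ outputs it is possible exactly when every direction has a guard, and the optimal uniform radius is then $\rho H(K-1)$.

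## A THE NETTING LEMMA

**Lemma A.** *Run netting with $n$ tags on nonempty menus, each of deficit at most $\bar\nu\le\rho$. Then each tag has at most $H$ open entries at all times, and*
$$D_T\le\bar\nu T+(\rho-\bar\nu)H(n-1)\qquad\text{for all }T .$$

*Proof.* *Open entries.* When $a_t$ is served, no open matured entry has the same tag as entry $t$, since such an entry would block $a_t$. So all open entries with this tag lie among the steps $t-H+1,\dots,t$. The count for a tag increases only when it receives a new entry, so it never exceeds $H$.

*Quality of each netting.* Suppose every output $a$ of the menu is blocked. Under either tagging, an entry that blocks $a$ has value $\ell(a,f(a))$ for some outcome $f(a)$. The hull of the open matured entries therefore contains the hull of a selection for the menu. The point $z=\sum_sp_s\ell_s$ chosen by (N1) thus satisfies $\operatorname{dist}(z,S)\le\bar\nu$.

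*Closing the book.* Fix $T$. For the analysis only, declare all $T$ entries matured and run (N1) on the last menu. These extra nettings obey the same bound. They end with an unblocked output, so at least one tag has no open entry. The total residual $r=\sum_sr_s$ is then at most $H(n-1)$.

List all nettings as $(\lambda_k,z_k)$. The $k$-th removes mass $\lambda_k$ and vector $\lambda_kz_k$ from the book. Hence
$$\sum_{t\le T}\ell_t=\sum_k\lambda_kz_k+\sum_sr_s\ell_s,\qquad T=\sum_k\lambda_k+r .\tag{3}$$
By (1), $D_T\le\bar\nu(T-r)+\rho r$, which gives the claim. ∎

## B THE CHARACTERIZATION: PROOFS

### B.1 Proof of Theorem 1(I)

Fix a policy and a selection $f$. The rule $y_t=f(a_t)$ defines an outcome sequence, because the policy is deterministic. On it the average proxy always lies in $Q_f$, so
$$D_T\ge T\operatorname{dist}(Q_f,S)\qquad\text{for all }T.\tag{4}$$
Taking the supremum over $f$ gives the lower bound in (2). Lemma A gives the upper bound.

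Since $n<\infty$, each $Q_f$ is the hull of finitely many points and is compact. It therefore meets the closed set $S$ exactly when their distance is zero. So (4) proves 2⇒4. Lemma A proves 4⇒5, and 5⇒1⇒2 is immediate.

It remains to prove 3⇔4. If $Q_f$ misses $S$, strict separation gives $w$ with $\min_{x\in Q_f}\langle w,x\rangle>h(w)$, and no output guards this $w$. Conversely, if $w$ has no guard, choose $f(a)$ with $\langle w,\ell(a,f(a))\rangle>h(w)$ for each $a$. Every point of $Q_f$ satisfies the same strict inequality, so $Q_f$ misses $S$. ∎

### B.2 Proof of Theorem 1(II)

Call step $t$ *free* if $D_{t-H}\le R$. The controller can check this at step $t$. On free steps it serves the proposal. On each maximal run of other steps it nets on the feasible library, starting from an empty book.

Fix $T$, and let $t_0\le T$ be the last free step. It exists because step 1 is free. The steps up to $t_0-H$ have overdraft at most $R$. The remaining steps up to $t_0$ number at most $H$, so their overdraft is at most $\rho H$. By Lemma A, the steps $t_0+1,\dots,T$ have overdraft at most $\rho H(n-1)$. Subadditivity gives $D_T\le R+\rho Hn$. ∎

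### B.3 Proof of Theorem 1(III)

*The library.* Put $\delta=\varepsilon/(2K)$. Let $X=\mathbb R^K$ with the maximum norm, $S=\{x\le0\}$ and $\mathcal A=\{1,\dots,K\}$. Define
$$g_{a,j}=e_j-\delta^{\,a-j}e_a\quad(j\ne a),\qquad L_a=\{0\}\cup\{g_{a,j}:j\ne a\}.$$
Take $\mathcal Y=\prod_aL_a$ and $\ell(a,y)=y_a$. Then $\rho=1$.

All proxy coordinates lie in $[-\Delta,1]$, where $\Delta=\delta^{1-K}$. The map $x\mapsto(x+\Delta\mathbf 1)/(1+\Delta)$ moves the proxies into $[0,1]^K$, and it scales $\rho$ and $D_T$ by the same factor. So we may work with the unscaled library.

*Feasibility.* If $w$ has a negative coordinate, then $h(w)=\infty$ and every output guards it. If $w\ge0$, then $h(w)=0$. Choose $a$ maximizing $\delta^aw_a$. For every $j\ne a$,
$$\langle w,g_{a,j}\rangle=\delta^{-j}(\delta^jw_j-\delta^aw_a)\le0 .$$
So $a$ guards $w$, and the library is feasible by (I).

*The adversary.* Let a policy be compliant at radius $C$, so that every coordinate of $b_t=\sum_{s\le t}\ell_s$ stays at most $C$. We build an outcome sequence in phases $j=1,\dots,K-1$.

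Let $y^{(j)}$ be the outcome under which output $j$ books $0$ and each $a\ne j$ books $g_{a,j}$. Consider repeating $y^{(j)}$ forever from the start of phase $j$. Coordinate $j$ would never fall, and it would rise by 1 whenever an output other than $j$ is served. By compliance this happens finitely often, say $Z_j$ times. So from some step $\tau$ onward the policy would serve only $j$.

In phase $j$, play $y^{(j)}$ through step $\tau-1$. At steps $\tau,\dots,\tau+H-1$, play an outcome under which output $j$ books $g_{j,K}$, and then end the phase. The outputs at these $H$ steps depend only on outcomes before $\tau$, so they all equal $j$. These steps add $H$ to coordinate $K$.

*The count.* Put $Z=\sum_jZ_j$. Coordinate $i$ falls only when output $i$ is served. During a phase $j<i$, each such step is counted in $Z_j$ and lowers the coordinate by $\delta^{i-j}\le\delta$.

Consequently coordinate $j$ is at least $-\delta Z$ at the start of phase $j$, and compliance gives $Z_j\le C+\delta Z$. Summing over $j$ gives $Z\le KC+K\delta Z$. Since $K\delta\le1/2$, we get $Z\le2KC$.

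Over all phases, coordinate $K$ gains $H(K-1)$ and loses at most $\delta Z\le\varepsilon C$. Hence $C\ge H(K-1)-\varepsilon C$, and
$$C\ge\frac{H(K-1)}{1+\varepsilon}\ge(1-\varepsilon)H(K-1).$$

*The boundary layer.* Add an output that always books $\mathbf 1$, and let the rule always propose it. We still have $\rho=1$. For an integer $R\ge0$, a policy that defers as in (II) serves this output for the first $R+H$ steps, so $b_{R+H}=(R+H)\mathbf 1$.

Run the phases from that point. The new output raises coordinate $j$ by 1 and lowers no coordinate, so the bound on $Z$ is unchanged. We obtain $C\ge R+H+H(K-1)-\varepsilon C$, which gives the second claim. ∎

## C THE TWO LEDGERS: PROOF OF THEOREM 2

(a) This is Lemma A with $\bar\nu=0$.

(b) At an alarm, each output $a$ of the menu has an open matured entry from the current segment. Let $f(a)$ be the outcome of that entry. Then $Q_f$ lies in the hull of the open matured entries, which misses $S$. If the segment lies within one regime, $f$ is a selection for that regime's outcome set, so the pipeline is infeasible there.

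(c) Every segment is nonempty, because an empty book blocks nothing. Consider the $N_T$ segments ended by alarms. At most $M_T$ of them meet more than one regime.

Those lying within a given regime are consecutive, so they use consecutive pipelines in the cyclic order. By (b), all these pipelines are infeasible in that regime. Since some pipeline is feasible there, at most $G-1$ such segments exist. Thus
$$N_T\le M_T+(G-1)(M_T+1)=G(M_T+1)-1 .$$

Within a segment, every netting has $z\in S$. The count of open entries in Lemma A did not use feasibility, so at most $HK$ entries are open at any time. By (3) and (1), every initial part of a segment has overdraft at most $\rho HK$. Summing over the $N_T+1$ segments completes the proof. ∎

## D FAILURE BOUNDARIES: PROOF OF THEOREM 3

**(a)** Let $\mathcal Y=\{-1,1\}$ and $k=K-2$. We describe each proxy by a pair $(u,v)\in[-1,1]^2$, through
$$\ell=(\alpha,\alpha)+\tfrac\sigma2(u+v,\;u-v)\in[0,1]^2 .$$
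For $i=1,\dots,k$, put $\theta_i=-1+(2i-1)/k$ and give output $i$ the pair $(u,v)=(-\theta_iy-1/k,\;y)$. Two further *constant* outputs have $(u,v)=(1,1)$ and $(u,v)=(1,-1)$.

It suffices to check feasibility for $S=\{(\alpha,\alpha)\}$. The first constant output guards every $w$ with $w_1\le0$, and the second guards every $w$ with $w_2\le0$. If $w_1,w_2>0$, put $\theta=(w_1-w_2)/(w_1+w_2)$ and choose $i$ with $|\theta-\theta_i|\le1/k$. Output $i$ guards $w$, because
$$w_1(u+v)+w_2(u-v)=(w_1+w_2)\big((\theta-\theta_i)y-1/k\big)\le0 .$$

Let the outcomes be constant on consecutive blocks of $H$ steps, with independent uniform signs for different blocks. At step $t$ all matured steps belong to earlier blocks, so $a_t$ is independent of $y_t$.

Take $T=qH$. Let $U=\sum_tu_t$ and $V=\sum_tv_t$, and let $Z$ count the steps with a constant output. Then
$$\mathbb EU\ge\mathbb EZ-T/k,\qquad|V|\ge\Big|\sum_ty_t\Big|-2Z .$$
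A sum $\xi$ of $q$ independent signs has $\mathbb E\xi^2=q$ and $\mathbb E\xi^4\le3q^2$. Hölder's inequality gives $\mathbb E|\xi|\ge\sqrt{q/3}\ge\sqrt q/2$.

For either kind of budget,
$$D_T\ge\max_jb_{T,j}=\tfrac\sigma2(U+|V|)\ge\tfrac\sigma2\big(U+\tfrac12|V|\big).$$
On taking expectations the terms in $Z$ cancel, and
$$\mathbb ED_T\ge\frac{\sigma H}{2}\Big(\frac{\sqrt q}{4}-\frac qk\Big).\tag{5}$$
With $q=\lfloor k/8\rfloor^2$, the bracket is at least $\lfloor k/8\rfloor/8$.

**(b)** Keep the two constant outputs. Replace the others by one output for each $\theta\in[-1,1]$, with $(u,v)=(-\theta y,y)$. Guards exist as before, now with $\theta$ matched exactly. The derivation of (5) applies without the term $q/k$, and gives $\mathbb ED_T\ge\sigma H\sqrt q/8=\sigma\sqrt{HT}/8$.

**(c)** Let $\mathcal Y=\{y\in\{\pm\frac12\}^d:y_1=\frac12\}$. The outputs are all maps $a:\mathcal Y\to\{\pm1\}$, with $\ell(a,y)=\frac12\mathbf 1+a(y)y\in\{0,1\}^d$. Any $a$ with $a(y)\langle w,y\rangle\le0$ for all $y$ guards $w$, so the library is feasible.

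For a policy compliant at radius $C$, the reachable balances form a finite set $\Gamma\subseteq[-C,C]^d\cap\frac12\mathbb Z^d$. For each $x\in\Gamma$ and $y\in\mathcal Y$, at least one of $x\pm y$ lies in $\Gamma$.

Choose $z\in\mathbb R^d$ so that the numbers $\langle z,y\rangle$, $y\in\mathcal Y$, are distinct. The function
$$F(s)=\max_{x\in\Gamma}\langle z+se_1,x\rangle$$
is convex, with slopes in $[-C,C]$. At $s=-2\langle z,y\rangle$ the vector $z+se_1$ is orthogonal to $y$. So if $x$ is a maximizer there, one of $x\pm y$ is too, and the slope of $F$ jumps by at least $1/2$. There are $2^{d-1}$ distinct such points, so $2C\ge2^{d-2}$. ∎

## E ACTUATOR SUBSETS: PROOF OF THEOREM 4

Necessity follows from Theorem 1(I), applied to constant selections. We prove sufficiency. For a nonnegative measure $\mu$ on $\mathcal A$, write $|\mu|$ for its mass and $\mu(i)=\sum_{a\ni i}\mu_a$ for its marginals.

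*The controller.* Serving $a$ opens one entry for each actuator $i\in a$, with value $\ell^i(y_{t,i})$ and residual 1. Let $R_i$ be the total residual of actuator $i$.

In the first $T_0=J(J+H)$ steps, serve for each $i$ an output containing $i$, $J+H$ times. Let $n_i\ge J+H$ be the number of entries that actuator $i$ receives in this period. Set $\mu=0$. At every later step, do the following.

1. While $|\mu|<J+1$, take one open matured entry of each actuator. Since $\mathcal Y$ is a product, their values are $\ell^i(y_i)$ for a single $y\in\mathcal Y$. Choose $p$ with $z:=\sum_ap_a\ell(a,y)=\sum_ip(i)\ell^i(y_i)\in S$. Subtract $\lambda p(i)$ from the residual of actuator $i$'s entry, and add $\lambda p$ to $\mu$. Here $\lambda>0$ is the largest value that keeps all residuals nonnegative and $|\mu|\le J+1$.
2. By Carathéodory's theorem in $\mathbb R^J$, replace $\mu$ by a measure with the same mass and marginals that is supported on at most $J+1$ outputs.
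3. Some output now has $\mu_a\ge1$. Serve it and subtract 1 from $\mu_a$.

*The controller is well defined.* All three operations preserve the identity
$$R_i+\mu(i)=n_i .$$
While $|\mu|<J+1$, it gives $R_i>H-1$. Actuator $i$ has at most $H-1$ unmatured entries, so it has an open matured one. Each pass of the loop either closes an entry or brings $|\mu|$ to $J+1$, so the loop terminates.

*The bound.* By hypothesis, $S$ contains a point $z_0$ with $\|z_0\|\le B$. For $T\le T_0$ this already gives $D_T\le2BT_0$.

Let $T>T_0$, and let $\Lambda$ be the sum of all the $\lambda$ used so far. After step $T$ we have $J=|\mu|=\Lambda-(T-T_0)$, so $T-\Lambda=T_0-J\ge0$.

The sum $\sum_{t\le T}\ell_t$ splits into a netted part, which lies in $\Lambda S$, and an open part. The open part has norm at most
$$\sum_i\beta_iR_i\le\sum_i\beta_in_i=\sum_{t\le T_0}\sum_{i\in a_t}\beta_i\le BT_0 .$$
By convexity, $\Lambda S+(T-\Lambda)z_0\subseteq TS$. Hence $D_T\le BT_0+B(T-\Lambda)\le2BJ(J+H)$. ∎
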